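\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Chat}{\widehat C}
\newcommand{\Cq}{\widehat C^{(q)}}
\newcommand{\qsh}{q^{\sharp}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\ind}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

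\title[A counting proof of the transition under symmetry]{How many curves does an orbit see? A counting proof of the sparse--dense transition under symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62G05; secondary 62R10, 62G08}
\keywords{sparse functional data, covariance surface, group averaging, local polynomials, phase transition}

\begin{abstract}
Consider $n$ curves on the circle, each observed at about $m$ random times, whose covariance is $\beta$-H\"older and invariant under a rotation group of order $q$. Nemb\'e's rate theorem states that the group-averaged local-polynomial smoother has risk of order $(nm^2q)^{-\beta/(\beta+1)}+n^{-1}$ until $q$ reaches $(nm^2)^{1/(2\beta+1)}$, and gains nothing afterwards. We give a short proof of both the upper and the lower bound, for all $q$ at once, including the full circle group. The argument counts the curves that place a pair of observations near a given orbit. It needs no linearisation of the smoother, no expansion of its covariance and no Fourier analysis. Invariance of the design turns out to be unnecessary, and a few more lines give the three-term risk under a misspecified symmetry.
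\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

A covariance surface of smoothness $\beta$ is estimated by local smoothing at the rate $n^{-1}$ once each of the $n$ curves carries about $n^{1/(2\beta)}$ observations. With fewer, the smoother has a two-dimensional nonparametric rate; see Zhang and Wang~\cite{ZW}. Nemb\'e~\cite{N} studied how this threshold responds when the covariance is invariant under a cyclic group of $q$ rotations and the smoother is averaged over that group. The main result there, stated in two halves as \cite[Theorems 4.3 and 5.1]{N}, is that at the appropriate bandwidth
\begin{equation}\label{eq:main}
\EE\norm{\Cq-C}_{L^2}^2\asymp\bigl(nm^2(q\wedge\qsh)\bigr)^{-\beta/(\beta+1)}+\frac1n,
\qquad \qsh\asymp(nm^2)^{1/(2\beta+1)}.
\end{equation}
The threshold therefore falls like $n^{1/(2\beta)}q^{-1/2}$ and stops at $n^{1/(4\beta)}$.

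The proof in \cite{N} linearises the smoother, expands its covariance at two points, and sums the expansion over an orbit. The resulting lattice sum is evaluated by Poisson summation and positive definiteness. Here we obtain \eqref{eq:main} without any of these steps.

\subsubsection{One count.}
At a point $x$, the averaged smoother uses only the pairs of observation times that lie within the bandwidth $h$ of the orbit of $x$. That region is a union of $q$ squares of side $2h$, and it is contained in a diagonal strip of area $4h$. Its area is thus at most $4h^2r$, where $r=\min(q,1/h)$. Each curve supplies about $m^2$ pairs, so the expected number of curves seen by the orbit is at most of order
\[
\min(n,\;nm^2h^2r).
\]
The stochastic error is the reciprocal of this quantity. For the upper bound we condition on the observation times and apply the triangle inequality within each curve. For the lower bound we correlate the estimator with the total energy of the curves seen and apply Cauchy--Schwarz. Saturation occurs when the squares fill the strip, and the dense regime begins when a fixed proportion of the curves is seen.

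These are finite-sample inequalities, valid at every point of the torus, so uniformity in $q$ needs no further argument. In comparison, the expansion \cite[Lemma 3.1]{N} excludes a band around the diagonal, requires $nm^2h^2\to\infty$, and has a remainder $o(1/(nm^2h^2))$ that must still be compared with a main term $r$ times smaller than $1/(nm^2h^2)$.

\subsubsection{Related work.}
The statement \eqref{eq:main} and its extension to a misspecified symmetry are due to \cite{N}, which contains the only earlier proof we know. The companion paper \cite{N2} expresses the gain from averaging through covariances along orbits, and leaves saturation to a separate calculation. For the transition without symmetry see \cite{CY,LH,ZW}, and for recent minimax theory \cite{YY}. In regression with independent responses the gain from invariance was quantified by Tahmasebi and Jegelka~\cite{TJ} and by Christie and Aston~\cite{CA}. The latter work is closest to ours in spirit, since it averages a local estimator over disjoint windows packed along an orbit. In our setting disjoint windows share curves, so they are not independent.

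The devices we use are classical. Treating a local polynomial as a linear smoother with bounded weights that reproduce polynomials follows \cite[\S1.6]{T}, and thresholding its Gram matrix follows \cite{AT}. Pooling data along an orbit is data augmentation \cite{CDL}. Sorting couples of pairs by their common indices goes back to Hoeffding~\cite{H} and is also done in \cite{ZW,N}. Our lower bound is an instance of the covariance inequality behind the Cram\'er--Rao bound.

\subsubsection{Organisation and scope.}
Section~\ref{sec:framework} defines the model and the estimator. The proof of \eqref{eq:main} consists of the two lemmas and the proposition of Section~\ref{sec:risk}, followed by the choice of bandwidth in Section~\ref{sec:rates}. Nothing after that is needed for it. Section~\ref{sec:diagram} removes the invariance of the covariance, Section~\ref{sec:discussion} records the limits of the method, and Appendix~\ref{app} examines two conventions in the definition of the estimator. No result of \cite{N} is used.

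\section{Framework}\label{sec:framework}

\subsection{Sparse model}
On the circle $E=\mathbb R/\mathbb Z$ the data are
\[
Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N_i.
\]
The curves $X_i$, counts $N_i$, times $T_{ij}$ and errors $\varepsilon_{ij}$ form four independent i.i.d.\ families. The process $X$ is measurable, centred and Gaussian with covariance $C$. The times have density $f$ and the errors are centred. Put $m=\EE N>0$ and $\nu_2=\EE[N(N-1)]$, and let $\cT$ be the $\sigma$-field generated by the counts and the times.

A \emph{pair} is an index $p=(i,j,k)$ with $j\ne k$. Its location is $T_p=(T_{ij},T_{ik})$ and its response is $Z_p=Y_{ij}Y_{ik}$.

\begin{assumption}\label{ass}
Throughout the paper:
\begin{enumerate}[label=\textup{(H\arabic*)},leftmargin=3em]
\item $\norm C_{C^\beta}\le R$ for some $\beta>0$;
\item $0<a\le f\le b$;
\item $\nu_2\asymp m^2$ and $\EE N^4\lesssim m^4$;
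\item $\EE\varepsilon^4\lesssim1$;
\item the kernel $K$ is a bounded probability density on $[-1,1]$, and $0<h<1/4$.
\end{enumerate}
\end{assumption}

Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on fixed quantities such as $\beta$, $K$ and the bounds above. They are uniform in $n,m,h,q$ and the evaluation point. An unmarked $\norm\cdot$ is an $L^2$ norm. Since $\EE X(t)^4\le3R^2$,
\begin{equation}\label{eq:moments}
\EE[Z_p\mid\cT]=C(T_p),\qquad \EE[Z_p^2\mid\cT]\lesssim1.
\end{equation}
Also $m\le\EE N^4\lesssim m^4$, so that $m\gtrsim1$.

\subsection{The symmetries and the smoother}
Let $G_q=\{0,1/q,\dots,(q-1)/q\}$ and $G_\infty=E$. For $1\le q\le\infty$ the orbit of $x\in E^2$ is $\{x+(\theta,\theta):\theta\in G_q\}$, and $\Pi_qF(x)$ is the mean of $F$ over it. We call $F$ \emph{invariant} if $\Pi_qF=F$.

Let $U(z)$ be the vector of monomials of degree at most $\lfloor\beta\rfloor$ in $z\in\mathbb R^2$, and let $e=U(0)$. Write $K_h=h^{-1}K(\cdot/h)$ and represent differences on $E$ in $[-1/2,1/2)$. For $y=(y_1,y_2)\in E^2$ set
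\begin{gather*}
K_p(y)=\frac{K_h(T_{ij}-y_1)K_h(T_{ik}-y_2)}{n\nu_2},\qquad
U_p(y)=U\Bigl(\frac{T_p-y}{h}\Bigr),\\
B=\sum_pK_pU_pU_p^\top,\qquad M=\sum_pK_pU_pZ_p.
\end{gather*}
The local-polynomial fit at $y$ is $e^\top B(y)^{-1}M(y)$. A nonzero polynomial vanishes only on a null set, so we may fix a constant $\lambda>0$ such that
\begin{equation}\label{eq:gram}
\EE B(y)\succeq a^2\int K(z_1)K(z_2)\,U(z)U(z)^\top dz\succeq2\lambda I
\qquad\text{for all }y.
\end{equation}

The fit does not exist where $B(y)$ is singular, and nearly singular windows can make the variance of a local polynomial infinite \cite{SG}. A statement about expected risk thus requires a rule for such windows, which \cite{N} leaves unspecified. We let them borrow the data of their orbit:
\begin{equation}\label{eq:estimator}
\Chat(y)=
\begin{cases}
e^\top B(y)^{-1}M(y)&\text{if }B(y)\succeq\lambda I,\\
e^\top(\Pi_qB(y))^{-}\,\Pi_qM(y)&\text{otherwise},
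\end{cases}
\qquad \Cq=\Pi_q\Chat.
\end{equation}
Here $Q^-$ stands for $Q^{-1}$ if $Q\succeq\lambda I$, and for $0$ if not. The risk is $\cR=\EE\norm{\Cq-C}^2$.

\begin{remark}[Comparison of the hypotheses]
We do not need the invariant design, sub-Gaussian errors, symmetric Lipschitz kernel or restriction $\beta\le2$ of \cite{N}. We make explicit that the least-squares weight $K$ is non-negative and, for lower bounds, that $C$ stays away from zero; with $C=0$ and no noise the risk vanishes.

The second line of \eqref{eq:estimator} may be replaced by any bounded value when $\beta>1/2$. When $\beta<1/2$, replacing it by zero makes \eqref{eq:main} false. Both facts are proved in Proposition~\ref{prop:convention}. Finally, the products in \cite{N} are written with an unspecified mean estimate subtracted, although the process is centred and the proof treats the mean as known. We use the known mean too, and treat an estimated one in Proposition~\ref{prop:mean}.
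\end{remark}

\section{The risk of the projected smoother}\label{sec:risk}

\subsection{Setting and notation}
Put
\[
r=\min\Bigl(q,\frac1h\Bigr)\ge1,\qquad V=\frac1n+\frac1{nm^2h^2r}.
\]
Fix $x=(s,t)$ and let $\mu$ be the uniform probability on its orbit. The \emph{window} at $y$ is $W(y)=y+[-h,h]^2$. Let $\cW$ be the union of the windows along the orbit, and let $J$ be the set of curves $i$ having at least one pair located in $\cW$. Define
\[
g(z)=\frac{\mu\{y:z\in W(y)\}}{h^2},\qquad
S_i=\frac1{\nu_2}\sum_{j\ne k}g(T_{ij},T_{ik}),\qquad
\bar S=\frac1n\sum_{i=1}^nS_i.
\]
The function $g$ vanishes outside $\cW$ and $\int g=4$. The weighted pair counts $S_i$ are i.i.d.

\subsection{The counting lemma}

\begin{lemma}[Counting along an orbit]\label{lem:count}
We have $\EE S_1^2\lesssim nV$, $\EE\bar S^2\lesssim1+V$ and $\EE|J|\lesssim1/V$.
\end{lemma}

\begin{proof}
An arc of length $2h$ contains a proportion at most $2h+1/q\le3/r$ of $G_q$. Hence $g\le3/(h^2r)$, and the integral of $g$ in either variable, the other being fixed, is at most $6/(hr)$.

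Expand $\nu_2^2S_1^2$ into products of two values of $g$. At most $N_1^4$, $4N_1^3$ and $2N_1^2$ of these involve four, three and two distinct times, respectively. In each product, first integrate the second factor over the times absent from the first. This gives $O(1)$, $O(1/(hr))$ and $O(1/(h^2r))$ in the three cases. The first factor has mean at most $4b^2$. Since $\EE N^k\lesssim m^k$ for $k\le4$,
\[
\EE S_1^2\lesssim1+\frac1{mhr}+\frac1{m^2h^2r}\lesssim nV,
\]
where we used $2/(mhr)\le1+1/(mhr)^2$ and $r\ge1$. As $\EE S_1\le4b^2$, it follows that $\EE\bar S^2\le(\EE S_1)^2+\EE S_1^2/n\lesssim1+V$.

The set $\cW$ has area at most $4h^2q$. It also lies in the strip $\{(u,v):|(v-u)-(t-s)|\le2h\}$, whose area is $4h$. So its area is at most $4h^2r$, and the expected number of pairs in it is at most $4b^2n\nu_2h^2r$. Therefore $\EE|J|\lesssim\min(n,nm^2h^2r)\le2/V$.
\end{proof}

\subsection{The weights of the projected smoother}

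\begin{lemma}[Weights]\label{lem:weights}
There are $\cT$-measurable weights $w_p=w_p(x)$ such that
\begin{equation}\label{eq:weights}
\Cq(x)=\sum_pw_pZ_p,\qquad |w_p|\lesssim\frac{g(T_p)}{n\nu_2}.
\end{equation}
Write $LF(x)=\sum_pw_pF(T_p)$. If $F$ is invariant and $\norm F_{C^\beta}\lesssim1$, then
\begin{equation}\label{eq:reproduce}
\EE\bigl(LF(x)-F(x)\bigr)^2\lesssim h^{2\beta}+V.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar B=\int B\,d\mu$, let $\Omega$ be the event $\{\bar B\succeq\lambda I\}$, and let $\tau=\mu\{y:B(y)\not\succeq\lambda I\}$. Averaging \eqref{eq:estimator} over the orbit gives $\Cq(x)=\int\alpha^\top M\,d\mu$, with $\alpha(y)=(B(y)^-+\tau\bar B^-)e$. This vector satisfies
\[
|\alpha|\le\frac2\lambda,\qquad
\int B\alpha\,d\mu=(1-\tau)e+\tau\ind_\Omega e=(1-\tau\ind_{\Omega^c})e.
\]
Take $w_p=\int K_p\,\alpha^\top U_p\,d\mu$. Since $K$ and $U$ are bounded on their relevant ranges $[-1,1]$ and $[-1,1]^2$, we have $\int K_p|\alpha^\top U_p|\,d\mu\lesssim g(T_p)/(n\nu_2)$. This proves \eqref{eq:weights}.

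An invariant $F$ has the same Taylor polynomial at all points of the orbit. There is thus a single vector $\gamma$, with $\gamma^\top e=F(x)$, such that $F(T_p)=\gamma^\top U_p(y)+O(h^\beta)$ whenever $y$ is on the orbit and $T_p\in W(y)$. Consequently
\begin{equation}\label{eq:taylor}
LF(x)=\gamma^\top\!\int B\alpha\,d\mu+O(h^\beta\bar S)
=(1-\tau\ind_{\Omega^c})F(x)+O(h^\beta\bar S).
\end{equation}
The matrix $\bar B$ is the mean of $n$ i.i.d.\ matrices, the $i$th having Frobenius norm $O(S_i)$. By \eqref{eq:gram}, $\EE\bar B\succeq2\lambda I$. Chebyshev's inequality and Lemma~\ref{lem:count} give
\begin{equation}\label{eq:chebyshev}
\PP(\Omega^c)\le\lambda^{-2}\,\EE\norm{\bar B-\EE\bar B}_{\mathrm F}^2\lesssim\EE S_1^2/n\lesssim V.
\end{equation}
By \eqref{eq:taylor}, the left side of \eqref{eq:reproduce} is then $O(V+h^{2\beta}(1+V))=O(h^{2\beta}+V)$.
\end{proof}

\subsection{Upper and lower bounds}

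\begin{proposition}[Risk under projection]\label{prop:risk}
If $C$ is invariant, then $\cR\lesssim h^{2\beta}+V$. If in addition $\norm C\ge c_0>0$ and $h^{2\beta}+V$ is below a sufficiently small constant, then $\cR\gtrsim V$. The constants in the second assertion may depend on $c_0$.
\end{proposition}

\begin{proof}
\emph{Upper bound.} Given $\cT$, the mean of $\Cq(x)$ is $LC(x)$ and the curves contribute independently. Minkowski's inequality within each curve, with \eqref{eq:moments} and \eqref{eq:weights}, gives
\[
\Var\bigl(\Cq(x)\mid\cT\bigr)\lesssim\sum_i\Bigl(\sum_{j\ne k}|w_{(i,j,k)}|\Bigr)^2\lesssim\frac1{n^2}\sum_iS_i^2.
\]
The right side has mean $O(V)$ by Lemma~\ref{lem:count}. Integrating in $x$,
\begin{equation}\label{eq:upper}
\cR\lesssim V+\EE\norm{LC-C}^2,
\end{equation}
and \eqref{eq:reproduce} with $F=C$ gives the first assertion.

\emph{Lower bound.} Define
\begin{gather*}
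H=\sum_{i\in J}\bigl(\norm{X_i}^2-\EE\norm X^2\bigr),\\
\Phi(u,v)=\Cov\bigl(X(u)X(v),\norm X^2\bigr)=2\int_EC(u,\theta)C(v,\theta)\,d\theta,
\end{gather*}
the last equality being the Gaussian fourth-moment formula. Given $\cT$, the variable $H$ is centred with variance at most $3R^2|J|$. Hence $\EE H^2\lesssim1/V$ by Lemma~\ref{lem:count}. If $w_p\ne0$, the curve of $p$ belongs to $J$, and so $\EE[Z_pH\mid\cT]=\Phi(T_p)$. By Cauchy--Schwarz,
\[
\bigl(\EE L\Phi(x)\bigr)^2=\Bigl(\EE\bigl[(\Cq(x)-C(x))H\bigr]\Bigr)^2
\lesssim\frac1V\,\EE\bigl(\Cq(x)-C(x)\bigr)^2.
\]
Integrating in $x$ and writing $\Phi=\EE L\Phi-\EE(L\Phi-\Phi)$, we obtain
\begin{equation}\label{eq:lower}
\norm\Phi^2\lesssim\cR/V+\EE\norm{L\Phi-\Phi}^2.
\end{equation}
The integral formula shows that $\Phi$ is invariant and that $\norm\Phi_{C^\beta}\lesssim R^2$. The last term of \eqref{eq:lower} is therefore $O(h^{2\beta}+V)$, by \eqref{eq:reproduce}. Finally, let $\ell$ be the largest eigenvalue of the covariance operator. Its trace is at most $R$, so $c_0^2\le\norm C^2\le\ell R$. Since $\Phi/2$ is the kernel of its square, $\norm\Phi\ge2\ell^2\ge2c_0^4/R^2$. Thus \eqref{eq:lower} forces $\cR/V\gtrsim1$ when $h^{2\beta}+V$ is small.
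\end{proof}

\begin{remark}[One quantity for both terms]
We have $\EE S_1\ge4a^2$ and $\PP(S_1>0)\ge(\EE S_1)^2/\EE S_1^2$. Lemma~\ref{lem:count} therefore gives $V\asymp1/\EE|J|$. The smoothing variance and the parametric floor are the two branches of a single quantity, the reciprocal of the expected number of curves seen by the orbit. This is why one variable $H$ bounds both from below.
\end{remark}

\section{Rates, thresholds and saturation}\label{sec:rates}

Let $\qsh=c\,(nm^2)^{1/(2\beta+1)}$, where $c>0$ is any fixed constant. In \cite{N} a particular value of $c$, computed from the kernel, is used.

\begin{theorem}[Rate at every symmetry level]\label{thm:main}
Let Assumption~\ref{ass} hold, let $1\le q\le\infty$, let $C$ be $G_q$-invariant, and take
\begin{equation}\label{eq:bandwidth}
h\asymp\bigl(nm^2(q\wedge\qsh)\bigr)^{-1/(2\beta+2)}.
\end{equation}
If $\norm C\ge c_0>0$, there is an $n_0$, independent of $m$ and $q$, such that for $n\ge n_0$
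\[
\EE\norm{\Cq-C}^2\asymp\frac1n+
\begin{cases}
(nm^2q)^{-\beta/(\beta+1)}&\text{if }q\le\qsh,\\[2pt]
(nm^2)^{-2\beta/(2\beta+1)}&\text{if }q\ge\qsh.
\end{cases}
\]
The upper bound holds for every $n$ and without the condition $\norm C\ge c_0$.
\end{theorem}

\begin{proof}
Put $q_*=q\wedge\qsh$. By \eqref{eq:bandwidth}, $(q_*h)^{2\beta+2}\asymp(q_*/\qsh)^{2\beta+1}$. If $q\le\qsh$ this gives $q\lesssim1/h$, and if $q\ge\qsh$ it gives $1/h\asymp\qsh$. In both cases $r\asymp q_*$, whence
\begin{equation}\label{eq:balance}
V\asymp\frac1n+h^{2\beta}\asymp\frac1n+(nm^2q_*)^{-\beta/(\beta+1)}.
\end{equation}
This is the stated rate. Since $m\gtrsim1$ and $q_*\gtrsim1$, it tends to zero as $n\to\infty$, uniformly in $m$ and $q$. Proposition~\ref{prop:risk} now gives both bounds.
\end{proof}

For $q\ge\qsh$ the bandwidth \eqref{eq:bandwidth} is of order $(nm^2)^{-1/(2\beta+1)}$. The two cases are thus Theorems 4.3 and 5.1 of \cite{N}, with the same bandwidths.

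\begin{corollary}[The threshold and its floor]\label{cor:threshold}
In the setting of Theorem~\ref{thm:main}, the risk is of order $1/n$ if and only if
\[
m\gtrsim\max\bigl\{n^{1/(2\beta)}q^{-1/2},\ n^{1/(4\beta)}\bigr\}.
\]
\end{corollary}

\begin{proof}
The second term of the rate has the order of the larger of $(nm^2q)^{-\beta/(\beta+1)}$ and $(nm^2)^{-2\beta/(2\beta+1)}$. These are $O(1/n)$ exactly when $m^2q\gtrsim n^{1/\beta}$ and $m^2\gtrsim n^{1/(2\beta)}$, respectively.
\end{proof}

\section{The phase diagram}\label{sec:diagram}

Inequalities \eqref{eq:upper} and \eqref{eq:lower} were derived without using the invariance of $C$. They also give the three-term risk of \cite[Theorem 7.4]{N}, on which the phase diagram of that paper is based. Let $A_q=\norm{C-\Pi_qC}^2$.

\begin{theorem}[Misspecified symmetry]\label{thm:three}
Assume the hypotheses of Theorem~\ref{thm:main}, except the invariance of $C$. Then, for $n\ge n_0$,
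\[
\EE\norm{\Cq-C}^2\asymp\bigl(nm^2(q\wedge\qsh)\bigr)^{-\beta/(\beta+1)}+\frac1n+A_q.
\]
\end{theorem}

\begin{proof}
Let $\norm F_{C^\beta}\lesssim1$ and $D=F-\Pi_qF$. Write $g_x$ for the function $g$ attached to $x$, and define $S_i'$ as $S_i$ with $g_x|D|$ in place of $g_x$. These variables are i.i.d.\ and $S_i'\lesssim S_i$. By Cauchy--Schwarz, $(\EE S_i')^2\lesssim\int g_xD^2$. Hence \eqref{eq:weights} and Lemma~\ref{lem:count} give
\[
\EE\bigl(LD(x)\bigr)^2\lesssim\EE\Bigl(\frac1n\sum_iS_i'\Bigr)^2\lesssim\int g_xD^2+V.
\]
Integrate in $x$, using $\int g_x(z)\,dx=4$, and apply \eqref{eq:reproduce} to $\Pi_qF$. The result is
\begin{equation}\label{eq:noninvariant}
\EE\norm{LF-F}^2\lesssim h^{2\beta}+V+\norm{F-\Pi_qF}^2.
\end{equation}
With $F=C$, this and \eqref{eq:upper}, \eqref{eq:balance} prove the upper bound.

The operator $\Pi_q$ is self-adjoint and idempotent, so $\Pi_qF$ is the invariant function nearest to $F$. As $\Cq$ is invariant, $\cR\ge A_q$. Replacing $C$ by $\Pi_qC$ in the integral formula for $\Phi$ produces an invariant function within $4R\sqrt{A_q}$ of $\Phi$. Since $V\lesssim1$, it follows that $\norm{\Phi-\Pi_q\Phi}^2\lesssim A_q\le\cR\lesssim\cR/V$. Now \eqref{eq:lower} and \eqref{eq:noninvariant} yield $1\lesssim\norm\Phi^2\lesssim\cR/V+h^{2\beta}+V$. So $\cR\gtrsim V$ for large $n$, and $\cR\gtrsim V+A_q$.
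\end{proof}

\section{Discussion}\label{sec:discussion}

The proof uses three facts about the group: an arc of length $2h$ holds a proportion $O(1/r)$ of it, the windows along an orbit cover an area $O(h^2r)$, and an invariant function has one Taylor polynomial per orbit. Gaussianity serves only to bound fourth moments and to compute $\Phi$. The upper bounds therefore hold for any centred process with bounded fourth moments.

Counting determines orders of magnitude, which is what \eqref{eq:main} asserts. It does not identify the exact kernel constant in the lattice sum of \cite[Lemma 3.3]{N}. Also, Theorem~\ref{thm:main} and Corollary~\ref{cor:threshold}, like their counterparts in \cite{N}, describe one estimator. The minimax bounds and the data-driven choice of $q$ in that paper are separate results, which we do not address.

\appendix
\section{Two conventions in the definition of the smoother}\label{app}

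In this appendix $h$ satisfies \eqref{eq:bandwidth}.

\begin{proposition}[Ill-conditioned windows]\label{prop:convention}
Replace the second line of \eqref{eq:estimator} by measurable values, possibly depending on the data, that are bounded by a fixed constant.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item If $nm^2h^2\gtrsim h^{-\delta}$ for a fixed $\delta>0$, then Theorems~\ref{thm:main} and~\ref{thm:three} remain true. This condition holds for all $m$ and $q$ when $\beta>1/2$.
\item Suppose that $\beta<1/2$, $q\ge\qsh$, $C$ is invariant and the replacement value is zero. Then $\cR\ge\norm C^2-o(1)$ as $n\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
With the value zero, the proof of Lemma~\ref{lem:weights} applies with $\alpha=B^-e$. It gives \eqref{eq:weights} and, for invariant $F$,
\begin{equation}\label{eq:zero}
LF(x)=(1-\tau)F(x)+O(h^\beta\bar S).
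\end{equation}

(i) It suffices to prove $\EE\tau\lesssim V^2$. Indeed, \eqref{eq:zero} then implies \eqref{eq:reproduce}, and both theorems follow for the value zero. Any other bounded value changes $\Cq(x)$ by $O(\tau)$, whose mean square $O(V^2)$ is negligible compared with $V$.

Fix an integer $k\ge\max(2,4\beta/\delta)$. We may assume $n\ge6k$, as otherwise $V\gtrsim1$. Split the curves into $6k$ groups whose sizes differ by at most one. Then $B(y)$ is a convex combination, with coefficients at most $1/(3k)$, of the corresponding matrices for the groups. These matrices are independent and positive semi-definite. By the argument of \eqref{eq:chebyshev} with $q=1$, each fails to be $\succeq\frac32\lambda I$ with probability $O(n^{-1}+(nm^2h^2)^{-1})$. If fewer than $k$ fail, then $B(y)\succeq\lambda I$. A union bound over sets of $k$ groups, with \eqref{eq:balance}, gives
\[
\EE\tau\le\sup_y\PP\bigl(B(y)\not\succeq\lambda I\bigr)\lesssim(n^{-1}+h^\delta)^k\lesssim V^2.
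\]
For the last assertion, note that $nm^2h^2\asymp h^{-2\beta}/r\ge h^{1-2\beta}$.

(ii) The inequality $B(y)\succeq\lambda I$ requires a pair in $W(y)$. Hence $\EE(1-\tau)\le4b^2n\nu_2h^2\asymp h^{1-2\beta}\to0$. By \eqref{eq:zero}, $\EE\Cq(x)=\EE LC(x)\to0$ uniformly in $x$, and Jensen's inequality concludes.
\end{proof}

Windows empty out in the same way in regression when $\beta$ is less than half the dimension of the orbit, as observed in \cite{CA}.

\begin{proposition}[An estimated mean]\label{prop:mean}
Suppose the observations are centred with an estimate of the mean that is independent of the sample, and whose error $d$ satisfies $\rho:=\sup_t\EE d(t)^4=o(V)$. Then Theorems~\ref{thm:main} and~\ref{thm:three} remain true for large $n$.
\end{proposition}

\begin{proof}
The weights are unchanged, and $Z_p$ is increased by
\[
d(T_{ij})d(T_{ik})-\bigl[d(T_{ij})Y_{ik}+d(T_{ik})Y_{ij}\bigr].
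\]
Condition on $\cT$. The first term has second moment at most $\rho$. The bracket has second moment $O(\sqrt\rho)$, and brackets from different curves are orthogonal. By Minkowski's inequality and \eqref{eq:weights}, the change in $\Cq(x)$ has conditional second moment $O(\rho\bar S^2+\sqrt\rho\,n^{-2}\sum_iS_i^2)$. Its mean is $O(\rho+\sqrt\rho\,V)=o(V)$, by Lemma~\ref{lem:count}.
\end{proof}

The usual order for a $\beta$-smooth mean, $\rho\lesssim n^{-2}+(nm)^{-4\beta/(2\beta+1)}$, meets this condition, because $V\gtrsim n^{-1}+(nm^2)^{-2\beta/(2\beta+1)}$.

\end{document}
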